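# Shortest Pivot Sequences under the Restricted Basis Entry Rule for Mathematical Programs with Linear Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** At a degenerate solution of a mathematical program with linear complementarity constraints, an active-set method may have to change its basis without moving. The restricted basis entry rule forbids a variable to enter while its complement is basic. In this paper, the minimum number of degenerate pivots between two complementary bases under this rule is determined exactly. It is given by a directed Steiner tree problem that is read from the zero pattern of the first tableau, and the formula extends to any pair of matroids. A similar formula counts the diagonal pivots needed to carry out a block principal pivot on a positive semidefinite, not necessarily symmetric, matrix. In particular, a nonsingular matrix of this class has an LU factorization after a symmetric permutation if and only if it has no skew-symmetric direct summand. Finally, if the lower-level matrix is positive definite and a complementary basis is available, the rule never prevents descent from a point at which a feasible descent direction exists.

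**Keywords** Complementarity · Active-set algorithm · Degeneracy · Restricted basis entry · Principal pivoting · Matroid intersection

## 1 Introduction

In a mathematical program with equilibrium constraints (MPEC), some of the variables are required to solve a complementarity problem parametrized by the others [1]. When all constraint functions are linear, the problem can be written as

$$\min \quad f(w,z,y), \tag{1a}$$

$$\text{s.t.} \quad Ew=q+Mz+Ny, \qquad Ay=b, \tag{1b}$$

$$w,z,y\ge 0, \qquad z^Tw=0, \tag{1c}$$

where $w,z\in\mathbb R^n$, $y\in\mathbb R^m$ and $f$ is differentiable. An important case is that in which $E=I$ and $M$ is positive semidefinite (PSD). Throughout, positive definite and PSD matrices need not be symmetric.

Júdice, Sherali, Ribeiro and Faustino [2] proposed an active-set algorithm, CASET, all of whose iterates are feasible for (1). At a degenerate solution, its improvement step rearranges the basis by pivots that leave the point unchanged. These pivots obey a restricted basis entry rule, of the kind that goes back to Wolfe [3]: a variable may enter only if its complement is already nonbasic. It is remarked in [2, Sect. 4.2] that the rule may block the process. The present paper asks what the rule costs. Without it, a basis $B$ is turned into a basis $T$ by $|B\setminus T|$ pivots. How many are needed with it?

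The closest earlier results concern matroids. Hanaka et al. [5] studied sequences of disjoint bases, in which only an unused element may enter. They characterized reachability, constructed sequences of quadratic length, and proved that the shortest length is hard to approximate within a logarithmic factor. Wdowinski [6] gave topological conditions under which any two colorful simplices, and in particular any two independent transversals of a matroid, are joined by exchanges of the same kind. When the entry restriction is dropped, Kobayashi, Mahara and Schwarcz [7] showed that deciding reachability between common bases of two matroids takes exponentially many oracle queries.

Our main result, Theorem 3.2, is an exact formula for the distance. It covers the problem of [5] and the independent transversals of a matroid in [6]. Although pivots create and cancel entries of the tableau, the distance depends only on the target and on the zero pattern of the initial tableau. The formula yields a polynomial test for whether the rule costs anything, and an algorithm for a shortest sequence that is exponential only in $|B\setminus T|$. The same method gives the exact number of diagonal pivots for PSD matrices. This is a real, nonsymmetric counterpart of a theorem of Hannenhalli and Pevzner [8], which can be stated for symmetric matrices over GF(2) [9, 10]. To our knowledge, both formulas are new.

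In Sect. 2, restricted pivots and their digraph are described. The distance formula is established in Sect. 3. The pairs that the rule blocks, and diagonal pivots on them, are treated in Sect. 4. The last section deals with descent directions.

## 2 Complementary Bases and Restricted Pivots

Let $x=(w,z,y)$ and let

$$\hat G=\begin{bmatrix}E&-M&-N\\0&0&A\end{bmatrix}$$

have full row rank. We identify each variable with its column. The variables $w_i,z_i$ form a *pair*, and $\bar e$ denotes the complement of a paired variable $e$. A set of variables is *complementary* if it contains no pair. We write $X+e$ and $X-e$ for $X\cup\{e\}$ and $X\setminus\{e\}$, and $\triangle$ for the symmetric difference.

Fix a feasible point $\bar x$. Let $P$ be the set of its positive variables, $\bar P$ the set of their complements, and $V$ the set of all remaining variables. As long as $\bar x$ does not move, the variables in $P$ stay basic or superbasic and those in $\bar P$ stay nonbasic. We therefore take the columns in $V$ modulo the span of the columns in $P$. This gives a matrix $G$ with $r$ rows, where $r$ is the dimension of the quotient space.

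A set $X\subseteq V$ is *admissible* if it is complementary and its columns in $G$ span $\mathbb R^r$. This means precisely that the bounds on the variables outside $P\cup X$ form an active set that meets every pair and satisfies the nondegeneracy assumption of [2]. We assume that an admissible set exists.

An admissible set of size $r$ is a *complementary basis*. A pivot from one complementary basis $B$ to another, $B+e-g$, is of one of two kinds:

(i) it is *restricted* if $B+e$ is complementary;

(ii) it is *diagonal* if $g=\bar e$.

The rule of [2] allows only the first kind. All these pivots are degenerate, so the pivot entry may have either sign.

### 2.1 Formulation by Matroids

Only rank arguments are needed until the end of Sect. 3. We therefore consider a *system* $\mathcal S=(\mathcal M_1,\mathcal M_2)$ of two matroids on $V$, with rank functions $\rho_1,\rho_2$, and put $r=\rho_1(V)$. A set is *admissible* if it spans $\mathcal M_1$ and is independent in $\mathcal M_2$. An *admissible basis* is an admissible set of size $r$. A pivot between admissible bases $B$ and $B+e-g$ is *restricted* if $B+e$ is admissible.

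For the MPEC, $\mathcal M_1$ is the column matroid of $G$, and the independent sets of $\mathcal M_2$ are the complementary sets. In [5], $\mathcal M_1$ is a direct sum and $\mathcal M_2$ allows at most one copy of each element. For independent transversals, $\mathcal M_1$ is a partition matroid.

Given an admissible basis $B$, let $\Gamma_B$ be the usual exchange digraph of matroid intersection [4, Chap. 41]. Its vertex set is $V$. An element $e\notin B$ is a *source* if $B+e$ is admissible. For $e\notin B$ and $g\in B$, there is

- an arc $e\to g$ if $B+e-g$ is a basis of $\mathcal M_1$;
- an arc $g\to e$ if $e$ is not a source and $B+e-g$ is independent in $\mathcal M_2$.

For the MPEC, the sources are the variables that the rule allows to enter. The arcs of the first kind are the nonzero entries of the tableau, and those of the second kind join each paired basic variable to its complement.

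A set $Z\subseteq V$ is *rooted* if each of its elements can be reached from a source by a directed path lying entirely in $Z$.

### 2.2 Tight Sets

Every admissible $X$ satisfies

$$\ell(K):=\rho_1(V)-\rho_1(V\setminus K)\ \le\ |X\cap K|\ \le\ \rho_2(K), \qquad K\subseteq V. \tag{2}$$

We call $K$ *tight* if the two bounds coincide. To *switch* an element is to add it to a set or to remove it. By (2), switching an element of a tight set never takes an admissible set to an admissible set.

Each $K\subseteq V$ defines a system on $K$ and a system on $V\setminus K$, namely

$$\mathcal S_K=(\mathcal M_1/(V\setminus K),\ \mathcal M_2|K), \qquad \mathcal S^K=(\mathcal M_1|(V\setminus K),\ \mathcal M_2/K).$$

The following facts are standard in matroid intersection.

**Lemma 2.1** *Let $X$ be admissible, let $B$ be an admissible basis, and let $K\subseteq V$.*

(i) *$X\cap K$ is admissible for $\mathcal S_K$. The union of an admissible set of $\mathcal S_K$ and an admissible set of $\mathcal S^K$ is admissible for $\mathcal S$.*

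(ii) *A subset of $K$ is tight for $\mathcal S_K$ if and only if it is tight for $\mathcal S$.*

(iii) *If $K$ is tight, then $X\setminus K$ is admissible for $\mathcal S^K$, and a set $J\subseteq V\setminus K$ is tight for $\mathcal S^K$ if and only if $K\cup J$ is tight for $\mathcal S$.*

(iv) *$K$ is tight if and only if it contains no source and no arc of $\Gamma_B$ enters it.*

*Proof* Part (i) follows from the definitions of restriction and contraction. Part (ii) holds because $\mathcal S_K$ and $\mathcal S$ have the same bounds (2) on subsets of $K$.

In (iii), $|X\cap K|=\ell(K)$ gives $\rho_1(X\setminus K)\ge\rho_1(V)-\ell(K)=\rho_1(V\setminus K)$. Also, $|X\cap K|=\rho_2(K)$ makes $X\cap K$ a basis of $\mathcal M_2|K$, so $X\setminus K$ is independent in $\mathcal M_2/K$. The bounds of $\mathcal S^K$ on $J$ are $\ell(K\cup J)-\ell(K)$ and $\rho_2(K\cup J)-\rho_2(K)$, which gives the second assertion.

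In (iv), $|B\cap K|=\ell(K)$ means that $B\setminus K$ spans $V\setminus K$ in $\mathcal M_1$, that is, no arc of the first kind enters $K$. Likewise, $|B\cap K|=\rho_2(K)$ means that $B\cap K$ spans $K$ in $\mathcal M_2$, that is, $K$ contains no source and no arc of the second kind enters it. □

One more operation is needed. Given an admissible $X$ and a set $Z$, we *fix* the elements outside $Z$ as in $X$ by contracting $X\setminus Z$ and deleting $V\setminus(X\cup Z)$ in both matroids. The admissible sets of the resulting system are the sets $Y\subseteq Z$ for which $Y\cup(X\setminus Z)$ is admissible for $\mathcal S$.

## 3 Length of a Shortest Sequence of Restricted Pivots

We first consider changes of the active set by one constraint at a time. Tight sets turn out to be the only obstacle, even when the number of times that each constraint changes status is prescribed.

**Theorem 3.1** *Suppose that $\mathcal S$ has no nonempty tight set, and let $X,X'$ be admissible. For each $e\in V$, let $\nu_e$ be a positive integer that is odd exactly when $e\in X\triangle X'$. Then there is a sequence of switches from $X$ to $X'$, passing only through admissible sets, in which each $e$ is switched exactly $\nu_e$ times.*

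*Proof* We use induction on $\sum_e\nu_e$, the case $V=\emptyset$ being trivial. Since $V$ is not tight, one of the inequalities $\rho_1(V)\le|X|\le\rho_2(V)$ is strict. Hence $X\triangle\{e\}$ is admissible for some $e$. If $\nu_e\ge2$, we switch $e$, decrease $\nu_e$ by one, and apply the induction hypothesis.

Suppose then that $\nu_e=1$. Switching $e$ for the last time may create a tight set, and the idea is to deal with that set beforehand. Let $\mathcal R$ be the system on $V-e$ obtained by fixing $e$ as in $X'$. Both $X-e$ and $X'-e$ are admissible for $\mathcal R$. Let $K$ be a maximal tight set of $\mathcal R$, possibly empty. We claim that

$$X\setminus K \ \text{ is admissible for } \mathcal S^K. \tag{3}$$

Two cases can occur.

(a) If $e\notin X$, then $\mathcal R$ arises by contracting $e$, and the tightness of $K$ gives

$$|X\cap K|=\rho_1(V)-\rho_1(V\setminus K)=\rho_2(K+e)-1.$$

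Since $X$ spans $\mathcal M_1$, it follows that $X\setminus K$ spans $V\setminus K$. It also follows that $(X\cap K)+e$ is a basis of $\mathcal M_2|(K+e)$. As $X+e$ is independent in $\mathcal M_2$, the set $X\setminus K$ is independent in $\mathcal M_2/(K+e)$, and hence in $\mathcal M_2/K$.

(b) If $e\in X$, then $\mathcal R$ arises by deleting $e$. By Lemma 2.1(iii) for $\mathcal R$, the set $(X-e)\setminus K$ spans $(V-e)\setminus K$ in $\mathcal M_1$. Thus $X\setminus K$ spans $V\setminus K$. Furthermore $|X\cap K|=\rho_2(K)$, so $X\setminus K$ is independent in $\mathcal M_2/K$.

This proves (3). The sequence is now built in three stages.

First, $\mathcal S_K$ has no nonempty tight set, by Lemma 2.1(ii). The induction hypothesis takes $X\cap K$ to $X'\cap K$ in $\mathcal S_K$ with the prescribed numbers of switches. By (3) and Lemma 2.1(i), these switches can be made in $\mathcal S$ while $X\setminus K$ is kept. They lead to

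$$X''=(X'\cap K)\cup(X\setminus K).$$

Second, $X''-e$ is admissible for $\mathcal R$, by Lemma 2.1(i) and (iii). Hence $X''\triangle\{e\}$ is admissible for $\mathcal S$, and we switch $e$.

Third, $\mathcal R^K$ has no nonempty tight set, by Lemma 2.1(iii) and the maximality of $K$. The induction hypothesis takes $(X-e)\setminus K$ to $(X'-e)\setminus K$ in $\mathcal R^K$. By Lemma 2.1(i), these switches can be made in $\mathcal R$, and so in $\mathcal S$, while $X'\cap K$ is kept. They end at $X'$, and this completes the proof. □

For admissible bases $B$ and $T$, let $\operatorname{dist}(B,T)$ be the minimum number of restricted pivots leading from $B$ to $T$. A minimum over the empty set is $+\infty$.

**Theorem 3.2** *For any system and any two admissible bases $B$ and $T$,*

$$\operatorname{dist}(B,T)=\min\{\,|Z| : Z\supseteq B\triangle T,\ Z \text{ rooted in } \Gamma_B\,\}-|B\setminus T|. \tag{4}$$

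*Proof* For $Z\supseteq B\triangle T$, let $\mathcal S(Z)$ be obtained by fixing the elements outside $Z$ as in $B$. Its digraph with respect to $B\cap Z$ is the subgraph of $\Gamma_B$ induced by $Z$, and its sources are those that lie in $Z$. By Lemma 2.1(iv), $Z$ is rooted if and only if $\mathcal S(Z)$ has no nonempty tight set.

Consider any sequence of restricted pivots from $B$ to $T$, and let $Z$ be the set of elements that enter or leave. Each pivot is an addition followed by a removal, through admissible sets of $\mathcal S(Z)$. Thus no element of $Z$ lies in a tight set of $\mathcal S(Z)$, and $Z$ is rooted. Every element of $Z$ outside $B\setminus T$ enters at least once. So there are at least $|Z|-|B\setminus T|$ pivots.

Conversely, let $Z\supseteq B\triangle T$ be rooted. Apply Theorem 3.1 to $\mathcal S(Z)$, with $\nu_e=1$ on $B\triangle T$ and $\nu_e=2$ on the rest of $Z$. This gives admissible sets

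$$B=X_0,\ X_1,\ \dots,\ X_L=T$$

with exactly $|Z|-|B\setminus T|$ additions. It remains to follow this sequence with at most one pivot per addition. We do so by keeping the elements that stay available longest, a familiar device in offline algorithms (see [11] for the problem of maintaining a basis over time).

The *deadline* of $g\in X_t$ is the first $s>t$ with $g\notin X_s$, or $+\infty$ if there is none. It does not change while $g$ remains in the set. Starting from $B_0=B$, we construct bases $B_t\subseteq X_t$ of $\mathcal M_1$ with the following property:

(∗) each $g\in X_t\setminus B_t$ is spanned by elements of $B_t$ whose deadlines are no earlier than its own.

If $X_{t+1}=X_t+e$, let $g$ have the earliest deadline in the unique $\mathcal M_1$-circuit $C$ of $B_t+e$, and put $B_{t+1}=B_t+e-g$. When $g=e$, no pivot is made. Otherwise the pivot is restricted, because $B_t+e\subseteq X_{t+1}$. The set $C-g$ spans $g$ and contains no earlier deadline. Hence (∗) holds for $g$, and it is preserved for the other elements by substituting $C-g$ for $g$.

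If $X_{t+1}=X_t-g$, then the deadline of $g$ is strictly earlier than all others in $X_t$. If $g$ belonged to $B_t$, then by (∗) the set $B_t-g$ would span $X_{t+1}$, which has rank $r$. So $g\notin B_t$, and we put $B_{t+1}=B_t$.

At the end $B_L\subseteq T$, so that $B_L=T$. □

To illustrate the formula, consider example (19) of [2] at $w=z=0$, $y=1$. Eliminating $y$ leaves the equation $w_1-w_2-z_1+z_2=0$. For $B=\{w_1\}$ and $T=\{z_1\}$, a smallest rooted set is the path $w_2\to w_1\to z_1$, and two pivots are needed.

As a second example, take $w=z+Ny$ at the origin, where $N$ is a 0–1 matrix without zero rows. Let $B$ consist of all the $w_i$, and $T$ of all the $z_i$. Then $\operatorname{dist}(B,T)=n+\tau$, where $\tau$ is the least number of columns of $N$ that cover all its rows. So the distance is NP-hard to compute, as in [5], even for $E=M=I$. The formula nevertheless has the following consequences.

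**Corollary 3.1** *Let $B,T$ be admissible bases and let $k=|B\setminus T|$.*

(i) *$\operatorname{dist}(B,T)=k$ if and only if $B\triangle T$ is rooted.*

(ii) *A shortest sequence, if any exists, can be found with $3^k|V|^{O(1)}$ operations and rank evaluations.*

(iii) *If the distance is finite, it is at most $2r$.*

*Proof* Part (i) is immediate from (4).

Since $T$ is independent in $\mathcal M_2$, each element of $T\setminus B$ is a source or receives an arc from $B\setminus T$. So only the elements of $B\setminus T$ have to be reached. Join a new root to all sources, and give an arc cost 0 if its head lies in $B\triangle T$ and cost 1 otherwise. By (4), the distance is $k$ plus the least cost of an arborescence from the root that contains $B\setminus T$.

This Steiner problem has $k$ terminals. It is solved within the bound in (ii) by the Dreyfus–Wagner recursion [12], which also applies to digraphs. Given $Z$, the two proofs above take polynomial time, as Lemma 2.1(iv) finds each maximal tight set by a graph search. This proves (ii).

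In a minimal arborescence, each nonbasic element is the parent of a basic one. So it contains at most $2r$ elements of $V$. Adding $T\setminus B$ gives a rooted set of size at most $2r+k$, which proves (iii). □

## 4 Blocked Pairs and Diagonal Pivots

We now return to the MPEC. Let $B$ be a complementary basis, and let $K'$ be the set of variables that cannot be reached from a source of $\Gamma_B$. By Lemma 2.1(iv), $K'$ is the largest tight set, so it does not depend on $B$. It consists of basic $y$-variables and of whole pairs, each with one basic variable. We call these pairs *blocked* and denote their union by $K$. No arc leaves a basic $y$-variable, so $K$ is tight as well.

The rule stops the improvement step of [2] exactly on the blocked pairs. Indeed, no restricted pivot involves a variable of $K$. Any other paired basic variable ends a shortest path $e_1,g_1,\dots,e_s,g_s$ from a source. The corresponding submatrix of the tableau is triangular with nonzero diagonal, so the restricted pivots $(e_j,g_j)$ can be made in this order. This is the usual shortest augmenting path argument [4].

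If a complementary basis $T$ agrees with $B$ on $K$, then it agrees with $B$ on $K'$, since $|T\cap K'|=|B\cap K'|$ and $K'\setminus K\subseteq B$. The set $V\setminus K'$ is rooted. We thus obtain the counterpart of the reachability criterion in [5]:

$$\operatorname{dist}(B,T)<\infty \iff T\cap K=B\cap K. \tag{5}$$

The tableau rows of the variables in $B\cap K$ vanish outside $K$. They therefore read

$$x_{B\cap K}=Q\,x_{K\setminus B}, \tag{6}$$

where $Q$ is a square matrix indexed by the blocked pairs, and $\mathcal S_K$ is the system of $[I,-Q]$.

If $EM^T$ is PSD, then so is $Q$. To see this, combine the rows (6) with coefficients $\mu$. The result is the restriction to $V$ of a row vector $\pi=(\beta^T,\vartheta^T)\hat G$ that vanishes on $P$. Only the blocked pairs contribute to the following sum, so

$$-\mu^TQ\mu=\sum_{i=1}^n\pi_{w_i}\pi_{z_i}=-\beta^TEM^T\beta\le0 .$$

The only single pivots that change a blocked pair and keep the basis complementary are diagonal pivots on (6). We count these next.

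### 4.1 Number of Diagonal Pivots

Let $Q$ be any PSD matrix, and write its system as $w=Qz$. For an index set $S$, the set

$$B_S=\{z_i:i\in S\}\cup\{w_i:i\notin S\}$$

is a basis exactly when the principal submatrix $Q_{SS}$ is nonsingular. The passage from $B_\emptyset$ to $B_S$ is a block principal pivot [13], and a diagonal pivot changes $S$ by one index.

The *graph of $Q$* joins $i\ne j$ when $q_{ij}\ne0$ or $q_{ji}\neq0$. An index set $U$ is *anchored* if every component of the subgraph induced by $U$ contains an index $i$ with $q_{ii}\ne0$.

With $H=Q+Q^T$, we use the elementary fact that

$$\lambda^TQ\lambda=0\ \Longrightarrow\ H\lambda=0. \tag{7}$$

In particular, $q_{ii}=0$ implies $q_{ij}=-q_{ji}$ for all $j$.

**Theorem 4.1** *Let $Q$ be PSD and let $Q_{SS}$ be nonsingular. The minimum number of diagonal pivots leading from $B_\emptyset$ to $B_S$ is*

$$\min\{\,2|U|-|S| : U\supseteq S,\ U \text{ anchored}\,\}. \tag{8}$$

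*Proof* Given such a sequence, let $U$ be the set of indices that it uses. Each index of $S$ is used at least once, and each index of $U\setminus S$ at least twice. Suppose that a component $C$ of $U$ has zero diagonal. The first pivot in $C$ produces a set $S'\subseteq U$ with $S'\cap C=\{i\}$. Then row $i$ of $Q_{S'S'}$ is zero, which is impossible. So $U$ is anchored, and (8) is a lower bound.

Conversely, let $U\supseteq S$ be anchored. Replacing $Q$ by $Q_{UU}$, we may assume that $U$ contains all indices. Consider the system of the enlarged matrix

$$[\,I,\ -Q,\ H\,],$$

in which the columns $h_i$ of $H$ are unpaired variables. In the digraph of $B_\emptyset$, every $h_i$ is a source. If $q_{ii}\ne0$, there is a path $h_i\to w_i\to z_i$. If $q_{ii}=0$ and $j$ is adjacent to $i$, then $q_{ij}\neq0$ by (7), and there is a path $z_j\to w_i\to z_i$. Since $U$ is anchored, every variable is reached. So there is no nonempty tight set.

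Apply Theorem 3.1 to $B_\emptyset$ and $B_S$, with one switch for each of $w_i,z_i$, $i\in S$, and two for every other variable. Let $X_0,\dots,X_L$ be the resulting sets. Let $S_t$ be the set of indices $i$ for which $z_i$, rather than $w_i$, is the member of the pair that appeared most recently in $X_0,\dots,X_t$. Then $S_0=\emptyset$, $S_L=S$, and all paired variables of $X_t$ lie in $B_{S_t}$.

Suppose that $\lambda$ is orthogonal to the columns of $B_{S_t}$. Then $\lambda_i(Q^T\lambda)_i=0$ for every $i$, so $H\lambda=0$ by (7). Thus $\lambda$ is orthogonal to all columns of $X_t$, and $\lambda=0$. Hence every $B_{S_t}$ is a basis.

Finally, $S_t$ changes only when a paired variable is added, and then only in the index of that pair. There is one such addition for each $i\in S$, and there are two for each $i\in U\setminus S$. This gives at most $2|U|-|S|$ diagonal pivots. □

By (7), a component of the graph of $Q$ with zero diagonal is a skew-symmetric direct summand of $Q$, up to a symmetric permutation. Taking $S$ to be the set of all indices gives the following particular case.

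**Corollary 4.1** *A nonsingular PSD matrix can be permuted symmetrically so that all its leading principal minors are nonzero if and only if it has no skew-symmetric direct summand.*

The proof of Theorem 4.1 also works for a symmetric matrix over GF(2), with $H$ replaced by the single column of diagonal entries, because then $\lambda^TQ\lambda=\sum_iq_{ii}\lambda_i$. In that setting, the corollary becomes the nonsingular case of the Hannenhalli–Pevzner theorem [9, Theorem 15].

The PSD hypothesis cannot be weakened to the $P_0$ property. The matrix

$$\begin{bmatrix}1&1&1\\2&2&1\\1&2&1\end{bmatrix}$$

has positive diagonal and determinant 1, but all its principal minors of order two are zero.

**Corollary 4.2** *Let $EM^T$ be PSD, let $B,T$ be complementary bases, and let $Q$ be given by* (6). *Then $T$ can be reached from $B$ by restricted and diagonal pivots if and only if it agrees with $B$ on every pair belonging to a skew-symmetric direct summand of $Q$.*

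*Proof* Every complementary basis contains one variable from each blocked pair. Hence a pivot that changes its part in $K$ is a diagonal pivot of (6). Conversely, by Lemma 2.1(i) and (iii), every diagonal pivot of (6) can be made in $G$. By Theorem 4.1, such pivots lead from $B\cap K$ to $T\cap K$ exactly under the stated condition. Once this is done, (5) applies. □

## 5 Descent Directions at Degenerate Solutions

In this section, we examine whether blocking can hide a descent direction. A vector $d$ is a *feasible direction* at $\bar x$ if $\hat Gd=0$, $d_{\bar P}=0$, and $d_V$ is nonnegative with complementary support. It is a *descent direction* if, in addition, $\nabla f(\bar x)^Td<0$. We may assume that

$$\nabla f(\bar x)^Td=0 \quad\text{whenever } \hat Gd=0 \text{ and } \operatorname{supp}d\subseteq P, \tag{9}$$

since otherwise descent is possible without any pivot.

**Theorem 5.1** *Let $E=I$, let $M$ be PSD, let $B$ be a complementary basis at $\bar x$, and assume* (9). *Suppose that there is a descent direction at $\bar x$, but none with $d_y=0$. Then at most $2r$ restricted pivots lead from $B$ to a complementary basis $T$ with a source $e$ such that some descent direction is supported in $P\cup T\cup\{e\}$.*

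*Proof* The parts $d_V$ of the feasible directions are exactly the nonnegative null vectors of $G$ with complementary support. By (9), $\nabla f(\bar x)^Td$ is a linear function of $d_V$. Every nonnegative null vector is a sum of nonnegative null vectors supported on circuits contained in its support. So there is a descent direction $d$ for which the support $C$ of $d_V$ is a circuit of $G$.

Choose $e\in C$. Extend $C-e$ to a maximal linearly independent set $T_0\subseteq V$ such that $T_0+e$ is complementary. We claim that $T_0$ is a basis.

If not, there is a row vector $\pi=(\beta^T,\vartheta^T)\hat G$ that vanishes on $P\cup T_0$, and hence on $e$, but not on all of $V$. By the maximality of $T_0$,

$$\pi_g\ne0\ \Longrightarrow\ g \text{ is paired and } \bar g\in P\cup T_0\cup\{e\}. \tag{10}$$

In particular, $\pi_{w_i}\pi_{z_i}=0$ for all $i$. Since $\pi_w=\beta$ and $\pi_z=-M^T\beta$, we get $\beta^TM\beta=0$, and so $M\beta=-M^T\beta$.

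The vector $d'=(M\beta,\beta,0)$ therefore satisfies $\hat Gd'=0$ and $d'_{\bar g}=\pi_g$ for every paired $g$. By (10), it is supported in $P\cup T_0\cup\{e\}$, and $d'_V\neq0$. As $C$ is the only circuit in $T_0+e$, some multiple of $d'$ agrees with $d$ on $V$. This multiple is a descent direction with zero $y$-part, contrary to the hypothesis. The claim follows.

Both $T_0$ and $T_0+e$ are now admissible, so $e$ lies outside the tight set $K$. By Lemma 2.1(iii), $T_0\setminus K$ spans $e$, and hence $C\cap K=\emptyset$. By Lemma 2.1(i) and (iii),

$$T=(T_0\setminus K)\cup(B\cap K)$$

is a complementary basis. The set $T+e$ contains $C$, and it is complementary because $K$ is a union of pairs. Finally, (5) and Corollary 3.1(iii) give $\operatorname{dist}(B,T)\le2r$. □

If $M$ is positive definite, the exception $d_y=0$ cannot occur, since $0=d_z^Td_w=d_z^TMd_z$ forces $d=0$. If $M$ is only PSD, the exceptional directions stay in the solution set of a monotone linear complementarity problem. That set is an explicitly known polyhedron [13], so one linear program detects them.

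The theorem fails for $P_0$ matrices. Consider minimizing $2z_2-z_1$ subject to (1c) and

$$w_1=0,\qquad w_2=y-z_1+z_2.$$

At the origin there are descent directions, and each of them increases both $y$ and $z_1$. However, $w_1$ belongs to every basis, so $z_1$ can never enter.

Theorem 5.1 does not say how to choose the target basis. No efficient general method should be expected, since checking local optimality is NP-hard already for linear bilevel programs [14]. Once a target has been chosen, however, the cost of the restricted basis entry rule is given exactly by (4).
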